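\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathrm i}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Strange Attractors of Gradient Descent\\ at the Stability Threshold of a Flat Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

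\begin{abstract}
MacDonald and Vidal \cite{MV} proved that gradient descent (GD) on overparametrised least squares converges to a period-two orbit when the step size slightly exceeds the stability threshold $2/\lambda_*$ of a flat minimum. Their hypotheses require the top Hessian eigenvalue $\lambda_*$ to be simple. We show that no theorem of this kind holds for generic problems. We construct an \emph{open set} of least-squares problems, each with an isolated flat minimum, in which chaos begins at the threshold itself. At step size $(2+\eps)/\lambda_*$, for \emph{every} small $\eps>0$, GD has an attractor at distance $\Theta(\sqrt\eps)$ from the minimum. Its topological entropy and the Lyapunov exponent of every nearby orbit are $\Theta(\sqrt\eps)$, the largest order possible at that distance. The result follows from a universality theorem: every smooth flow on a torus occurs at the threshold, to any prescribed accuracy, for an open set of problems. We also show that under all the hypotheses of \cite{MV}, with spectral gap $\Delta$, such an attractor can be present at $\eps=O(\Delta^2)$.
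\end{abstract}

\section{Introduction}

Gradient descent (GD) with step size $\eta>0$ on an objective $\ell:\R^p\to\R$ is the iteration
\[
w_{t+1}=\GD(w_t):=w_t-\eta\nabla\ell(w_t).
\]
A minimiser is unstable for this iteration once $\eta>2/\lambda_1$, where the \emph{sharpness} $\lambda_1$ is the top eigenvalue of the Hessian. In overparametrised least squares the minimisers form a manifold, and locally the last of them to lose stability is a \emph{flat minimum}, that is, a local minimiser of $\lambda_1$ on this manifold. Let $\lambda_*$ be its sharpness, and write
\[
\eta=(2+\eps)/\lambda_*.
\]
We ask how complicated GD can be near a flat minimum when $\eps>0$ is arbitrarily small.

\medskip\noindent\textbf{The contributions of \cite{MV}:} Extending the scalar-output theory of \cite{M25}, MacDonald and Vidal treat any number of outputs and manifolds of flat minima. They assume that $\lambda_1$ is simple at these minima, together with some further geometric conditions. They prove that GD converges to a flat minimum at rate $t^{-1/2}$ in the \emph{critical} regime $\eps=0$. In the \emph{supercritical} regime of small $\eps>0$, it converges to a period-two orbit of amplitude $\Theta(\sqrt\eps)$. Chaos is expected at larger step sizes, and they leave its analysis open.

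With one output, simplicity is automatic. With several, it might appear to exclude only exceptional problems. It excludes an open set, however, because minimising a top eigenvalue tends to make eigenvalues coalesce \cite{Overton,AHO}. A theory for generic problems therefore has to include multiple eigenvalues. One might hope that the period-two orbit is then replaced by some other periodic or quasi-periodic motion. We show that it need not be.

\medskip\noindent\textbf{Technical challenges of analysis:} The difficulty lies in finding an example that survives every small perturbation of the model and works for all small $\eps$.
\begin{enumerate}
\item As $\eps\to0$, the dynamics are governed by the cubic Taylor term of $\ell$. This gives a quadratic vector field of a very restricted form, which conserves the Euclidean norm and is reversible. Any contraction towards an attractor on the sphere has to come from this field.
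\item A multiple eigenvalue of multiplicity $q$ persists generically only if all $q(q+1)/2-1$ ways of splitting it are available along the solution manifold. Each gives a dynamical variable with no damping of its own, and all of these must be stabilised.
\item The couplings between these variables are symmetric, since they come from a gradient. Programming an arbitrary flow needs couplings that act in one direction only.
\end{enumerate}

\noindent\textbf{Paper contributions:} Our conclusion can be summarised as follows.

\begin{center}\fbox{\parbox{0.9\linewidth}{\centering
For an \emph{open set} of least-squares problems, GD passes directly from convergence to a flat minimum to a \emph{strange attractor} as the step size crosses the stability threshold.}}\end{center}

\begin{enumerate}
\item We derive the limiting vector field at a flat minimum of full multiplicity, and prove that it can simulate any flow on a torus (Section \ref{sec:nf}).
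\item We deduce that GD has an attractor with Lyapunov exponent and entropy $\Theta(\sqrt\eps)$, for an open set of models and all small $\eps>0$ (Theorem \ref{thm:chaos}). The same argument realises any prescribed flow (Theorem \ref{thm:univGD}).
\item We bound the possible range of the supercritical theorem of \cite{MV} under its own hypotheses (Corollary \ref{cor:gap}).
\end{enumerate}

\section{Related work}

\noindent\textbf{Gradient descent near the stability threshold:} The edge of stability was documented in \cite{Cohen21}, and the self-stabilisation mechanism for one unstable eigenvalue was identified in \cite{Damian}. The birth of period-two orbits is studied in \cite{ChenBruna,M25,MV,Gan,Litman}. Irregular oscillations are observed when several eigenvalues reach the threshold \cite{Cohen25}. The closest work to ours is that of Berthier \cite{Berthier}, who formally derives a self-stabilisation system for several eigenvalues and notes that it generically has no fixed point. Our limiting field is the counterpart of that system without progressive sharpening. Our contribution is its universality, with rigorous consequences for GD.

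\medskip\noindent\textbf{Chaos in gradient descent:} Li--Yorke chaos is proved for quadratic regression in \cite{Chen23}, and period-doubling routes to chaos are described in \cite{Kalra,Ghosh}. In those models, an interval of periodic behaviour separates the threshold from chaos. Liang and Mont\'ufar \cite{LM} prove positive entropy for scalar factorisation, with sensitive dependence at the boundary of the convergence region. Our chaotic sets are attracting, persist under perturbation, and shrink to the minimum as $\eps\to0$.

\medskip\noindent\textbf{Ideas from dynamical systems:} A direct bifurcation from an equilibrium to chaos was exhibited for vector fields with symmetry by Guckenheimer and Worfolk \cite{GW}. Here no symmetry is imposed, as minimising the sharpness supplies the degeneracy. We borrow the idea of placing strange attractors on invariant tori from Ruelle and Takens \cite{RT}, and that of realising prescribed fields on invariant manifolds from Pol\'a\v cik \cite{Polacik}. We also use phase reduction \cite{Kuramoto}, a matrix form of the Nos\'e--Hoover thermostat \cite{Hoover}, and a variant of stabilisation by rotation \cite{CDI}.

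\section{Theoretical setting}

\subsection{Notation}

We write $\Sym(n)$ for the real symmetric $n\times n$ matrices. The pairing $\langle P,P'\rangle=\operatorname{tr}(P^TP')$ is extended bilinearly to complex matrices. The imaginary unit is $\I$, the conjugate transpose of $z$ is $z^*$, and $\T=\R/2\pi\mathbb Z$. All models and vector fields are $C^\infty$. Attractors and normally attracting manifolds are defined in Appendix \ref{app:tools}.

\subsection{Problem setting}

Let $f:\R^p\to\R^q$ be a model with $p>q$. Absorbing the target into $f$, we put
\[
\ell=\tfrac12\|f\|^2,\qquad M=f^{-1}\{0\}.
\]
On $M$, the nonzero eigenvalues of $\nabla^2\ell$ are those of $Df\,Df^T$. Near a point $w_*\in M$ where $Df$ has full rank, we use orthonormal affine coordinates $w=(x,y)\in\R^{p-q}\times\R^q$ with origin $w_*$. Here $x$ is tangent to $M$ at $w_*$ and $y$ is normal. Define the linear map $A:\R^{p-q}\to\Sym(q)$ by
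\[
y^TA(x)y=D^3\ell(w_*)[x,y,y].
\]

\begin{assumption}\label{ass:flat}
At $w_*$ one has $Df\,Df^T=\lambda_*I$ with $\lambda_*>0$. Moreover, $A$ is a bijection onto the hyperplane $\Sigma^\perp\subset\Sym(q)$, for some $\Sigma\succ0$.
\end{assumption}

Let $Q(w)$ be the term of degree four in the Taylor expansion of $\|\GD^2(w)\|^2$ at $\eps=0$. The next assumption plays the role of the condition $\alpha_\eta>0$ in \cite{MV}.

\begin{assumption}\label{ass:damp}
One has $Q(w)<0$ whenever $\|w\|=1$ and $\|y\|\ge1/2$.
\end{assumption}

\begin{proposition}\label{prop:open}
Suppose that $f$ satisfies Assumptions \ref{ass:flat} and \ref{ass:damp}. There are a closed ball $B$ about $w_*$ and $c>0$ such that the following holds for every $\tilde f$ close to $f$ in $C^4(B)$. The derivative $D\tilde f$ has full rank on $B$, both assumptions hold at a point $\tilde w_*$, and
\[
\tilde\lambda_1(w)\ge\tilde\lambda_*+c\|w-\tilde w_*\|\qquad\text{for }w\in\tilde M\cap B.
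\]
The data $(\tilde w_*,\tilde\lambda_*,\tilde A,\tilde Q)$ tend to those of $f$ as $\tilde f\to f$.
\end{proposition}

Thus $w_*$ is an isolated flat minimum whose multiplicity cannot be perturbed away. By an \emph{open set of models} we always mean a $C^4(B)$-neighbourhood as in this proposition.

\subsection{Case study: an explicit family}

Given a linear bijection $A$ onto $\Sigma^\perp$ with $\Sigma\succ0$, and $\gamma>0$, let
\begin{equation}\label{eq:model}
f_{A,\gamma}(x,y)=e^{-\gamma\|y\|^2}e^{A(x)/2}y.
\end{equation}
Zero is a regular value of this model, $M=\{y=0\}$, and the sharpness is $\exp\lambda_{\max}(A(x))$. The origin is the unique flattest minimiser. It satisfies Assumption \ref{ass:flat} with the given $A$ and $\lambda_*=1$. Appendix \ref{app:nf} shows that Assumption \ref{ass:damp} holds for large $\gamma$. The cubic Taylor polynomial of \eqref{eq:model} has the same $A$ and $Q$, so our theorems also hold for open sets of cubic models.

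\section{Normal form for GD near a multiple flat minimum}\label{sec:nf}

Put $V(x,y)=\frac12y^TA(x)y$ and define
\begin{equation}\label{eq:Z}
Z_A(x,y)=\big(-\nabla_xV,\ \nabla_yV\big).
\end{equation}
This field has $\langle w,Z_A(w)\rangle=-V+2V=V$ in the coordinates above, and it conserves $2\|x\|^2+\|y\|^2$. We therefore measure the size of $w=(x,y)$ throughout the paper by the Euclidean norm
\begin{equation}\label{eq:norm}
\|w\|^2:=2\|x\|^2+\|y\|^2.
\end{equation}
This convention applies in particular to the definition of $Q$ and to Assumption \ref{ass:damp}. Gradients are still taken in the original orthonormal coordinates. With it, $Z_A$ is tangent to the unit sphere $\mathbb S=\{\|w\|=1\}$.

\begin{theorem}\label{thm:nf}
Under Assumption \ref{ass:flat}, for small $r=\|w\|$ and $\eps\ge0$,
\begin{align}
\GD^2(w)&=w+\frac4{\lambda_*}Z_A(w)+R_\eps(w),\label{eq:nf}\\
\|\GD^2(w)\|^2-r^2&=4\eps\|y\|^2+Q(w)+O(r^5+\eps r^3+\eps^2r^2),\label{eq:radius}
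\end{align}
where $R_\eps=O(r^3+\eps r)$ and $DR_\eps=O(r^2+\eps)$.
\end{theorem}

By \eqref{eq:radius}, the radius changes slowly and settles at order $\sqrt\eps$. By \eqref{eq:nf}, the direction $w/r$ follows $Z_A$ at a speed proportional to $r$. Our main technical result is that this motion on the sphere can be arbitrary.

\begin{definition}
Let $g$ be the time-one map of a vector field on $\T^d$, and let $\rho>0$. A vector field \emph{$\rho$-simulates} $g$ if it has a normally attracting invariant $C^1$ torus, parametrised by $\T^3\times\T^d$, on which its time-$T$ map, for some $T>0$, is at $C^1$ distance less than $\rho$ from $\mathrm{id}\times g$.
\end{definition}

\begin{theorem}\label{thm:univ}
For every such $g$ and $\rho$, there are $q$, a positive definite $\Sigma\in\Sym(q)$ and a linear bijection $A$ onto $\Sigma^\perp$ such that $Z_A|_{\mathbb S}$ $\rho$-simulates $g$ on a torus contained in $\{\|y\|>1/2\}$.
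\end{theorem}

The proof is in Appendix \ref{app:univ}. When one component of $y$ is much larger than the others, $Z_A$ describes oscillators whose friction matrix is adjusted by a thermostat. We find such an oscillator with an attracting cycle, on which one direction gains energy and another loses it. We then take many copies with different frequencies. The entries of the friction matrix that connect different copies turn out to be damped. Finally, we use resonances among four frequencies to program the phases of the copies.

\section{Attractor theorems}

\subsection{Critical regime and amplitude}

The rate and amplitude found in \cite{MV} persist in our setting. For an open set $\mathcal N\subset\mathbb S$ and constants $c_1,r_0>0$, consider the truncated cone
\[
U_\eps=\{rn:\ n\in\mathcal N,\ c_1\sqrt\eps<r<r_0\}.
\]
Only its tip depends on $\eps$.

\begin{proposition}\label{prop:trap}
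Suppose that Assumptions \ref{ass:flat} and \ref{ass:damp} hold, and let $\Lambda\subset\{\|y\|>1/2\}$ be an attractor of $Z_A|_{\mathbb S}$. There are $0<c_1<c_2$ and arbitrarily small neighbourhoods $\mathcal N$ of $\Lambda$ with the following property. For all small $r_0$ and then all small $\eps\ge0$, one has $\GD^2(U_\eps)\subset U_\eps$, and for $w_0\in U_\eps$:
\begin{enumerate}
\item if $\eps=0$, then $\|w_t\|=\Theta(t^{-1/2})$;
\item if $\eps>0$, then $c_1\sqrt\eps<\|w_t\|<c_2\sqrt\eps$ for all large even $t$.
\end{enumerate}
\end{proposition}

We call such a family $U_\eps$ a \emph{trapping cone}.

\subsection{Supercritical regime}

\begin{theorem}[Chaos at the threshold]\label{thm:chaos}
There is a non-empty open set of models, each of which has a trapping cone $U_\eps$ and constants $c,C,\eps_0>0$ such that the following hold for every $0<\eps<\eps_0$.
\begin{enumerate}
\item Every $w_0\in U_\eps$ satisfies
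\[
c\sqrt\eps\le\liminf_{t\to\infty}\frac1t\log\|D\GD^t(w_0)\|
\le\limsup_{t\to\infty}\frac1t\log\|D\GD^t(w_0)\|\le C\sqrt\eps.
\]
In particular, every periodic orbit that meets $U_\eps$ is unstable.
\item All orbits from $U_\eps$ converge to an attractor of $\GD$ whose topological entropy lies in $[c\sqrt\eps,C\sqrt\eps]$.
\end{enumerate}
\end{theorem}

The order $\sqrt\eps$ is optimal. For any smooth objective, within distance $O(\sqrt\eps)$ of a minimiser of sharpness $\lambda_*$, the spectral norm satisfies
\begin{equation}\label{eq:upper}
\|I-\eta\nabla^2\ell\|\le1+O(\sqrt\eps).
\end{equation}
Hence Lyapunov exponents in that region are $O(\sqrt\eps)$. So is the entropy, which is at most the dimension times the logarithm of the Lipschitz constant \cite{KH}.

\begin{theorem}[Universality at the threshold]\label{thm:univGD}
Let $g$ be the time-one map of a vector field on $\T^d$, and let $\rho>0$. There is a non-empty open set of models, each of which has a trapping cone $U_\eps$, a constant $T>0$ and a continuous surjection $\theta:U_0\to\T^d$, constant along rays, such that
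\[
\operatorname{dist}\big(\theta(\GD^{2N}(w)),\,g(\theta(w))\big)<\rho,\qquad N=\lfloor T/\|w\|\rfloor,
\]
for all small $\eps\ge0$ and all $w\in U_\eps$.
\end{theorem}

For $\eps>0$, one application of $g$ therefore takes $\Theta(\eps^{-1/2})$ steps of GD once the amplitude has settled.

\subsection{Supercritical regime with a small spectral gap}

\begin{corollary}\label{cor:gap}
There are $C_1,\eps_0>0$ and, for every small $\Delta>0$, a model with the following properties.
\begin{enumerate}
\item It satisfies Assumptions 3.1, 3.3, 3.4 and 3.5 of \cite{MV}. Its unique flattest minimiser is the origin, where $\lambda_1=1$ and $\lambda_2=e^{-\Delta}$.
\item The third derivatives of $\ell$ are bounded on the unit ball, uniformly in $\Delta$.
\item The conclusions of Theorem \ref{thm:chaos} hold for $C_1\Delta^2\le\eps<\eps_0$, with cone and constants independent of $\Delta$.
\end{enumerate}
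\end{corollary}

So the range of $\eps$ and the radius of the neighbourhood in \cite[Theorem 5.3]{MV} cannot in general both exceed fixed multiples of $\Delta^2$ and $\Delta$ respectively. At $\eps=C_1\Delta^2$ one still has $\eta\lambda_2<2$, so only one eigenvalue is unstable at the minimum.

\section{Limitations, discussion and conclusion}

The critical rate $t^{-1/2}$ and the amplitude $\sqrt\eps$ of \cite{MV} survive in our examples. The description of the limit set does not, and Theorem \ref{thm:univGD} shows that a classification for generic problems would have to accommodate approximations of all flows.

\medskip\noindent\textbf{Size of the basin:} Our basin contains a fixed cone with its tip removed, so its volume stays bounded below as $\eps\to0$. We do not claim that it contains almost every point near the minimum.

\medskip\noindent\textbf{Number of outputs:} The construction uses many outputs. For $q=2$, the limit \eqref{eq:thermo} below is the Nos\'e--Hoover oscillator. We do not know the least $q$ for which Theorem \ref{thm:chaos} holds.

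\medskip\noindent\textbf{Specific architectures:} Openness is with respect to all smooth models. Whether a given network architecture realises such a map $A$ is a separate question.

\appendix

\section{Additional notation and standard tools}\label{app:tools}

An \emph{attractor} of a diffeomorphism $G$ is a set $\bigcap_{t\ge0}G^t(K)$, where $K$ is compact, non-empty and mapped into its interior. If $G$ is the time-$T$ map of a flow, the attractor is invariant under the flow. Indeed, its image after a short time is $G$-invariant and lies in $K$, hence in the attractor.

A closed invariant $C^1$ manifold $\mathcal T$ is \emph{normally attracting} if $T\mathcal T$ has a continuous invariant complement $E^s$ such that, for some $k$ and at every point,
\[
\|DG^k|_{E^s}\|<\min\big\{1,\ \|(DG^k|_{T\mathcal T})^{-1}\|^{-1}\big\}.
\]
A compact invariant set has a \emph{dominant expanding line} if it has a continuous invariant splitting $E^u\oplus E^{cs}$ with $\dim E^u=1$ such that, for some $k$ and at every point,
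\[
\|DG^k|_{E^u}\|>\max\big\{1,\ \|DG^k|_{E^{cs}}\|\big\}.
\]
We use four standard results.
\begin{enumerate}
\item[(P1)] A normally attracting manifold is an attractor. Every $C^1$-close diffeomorphism has a $C^1$-close normally attracting manifold \cite{HPS}. In particular, $\rho$-simulating $g$ is a $C^1$-open property of vector fields.
\item[(P2)] Let $G_\kappa$ be a smooth family of local diffeomorphisms, and $W$ a manifold of fixed points of $G_0$. Suppose that the eigenvalues of $DG_0$ transverse to $W$ lie in the open unit disc. Then each relatively compact open piece of $W$ continues to locally invariant manifolds of $G_\kappa$. These are given by embeddings $\iota_\kappa$ that are jointly $C^3$, with $\iota_0$ the inclusion \cite{Fenichel,JK}.
\item[(P3)] Near a set with a dominant expanding line there is an arbitrarily narrow cone field about that line which is strictly preserved and expanded by some iterate, and hence by all $C^1$-close maps. Conversely, such a cone field gives a dominant expanding line on each compact invariant subset of its domain \cite[Appendix B]{BDV}.
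\item[(P4)] An attractor of a smooth flow has arbitrarily small compact neighbourhoods with smooth boundary on which the field points strictly inwards \cite{Wilson}.
\end{enumerate}

Let $Z_\kappa$ be a smooth family of vector fields whose time-$2\pi$ maps $G_\kappa$ satisfy the hypotheses of (P2). Let $\Pi$ be the spectral projection of $DG_0$ onto $TW$. The \emph{averaged field} on $W$ is
\[
\bar Z=\frac1{2\pi}\,\Pi\,\partial_\kappa G_\kappa|_{\kappa=0}.
\]
Let $\chi$ be any solution of $\dot\chi=DZ_0\,\chi+\partial_\kappa Z_\kappa|_{\kappa=0}$ along an orbit in $W$. Since $\Pi\,DG_0=\Pi$, we have
\begin{equation}\label{eq:avg}
2\pi\bar Z=\Pi\big(\chi(2\pi)-\chi(0)\big).
\end{equation}
If $W$ consists of equilibria, this gives $\bar Z=\Pi\,\partial_\kappa Z_\kappa|_{\kappa=0}$.

\begin{lemma}\label{lem:avg}
If $\bar Z$ $\rho$-simulates $g$, then so does $Z_\kappa$ for all small $\kappa>0$.
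\end{lemma}

\begin{proof}
Apply (P2) near the torus, and write $G_\kappa\iota_\kappa=\iota_\kappa P_\kappa$. Differentiating at $\kappa=0$ and applying $\Pi$ gives $P_\kappa=\mathrm{id}+2\pi\kappa\bar Z+O(\kappa^2)$ in $C^1$. Put $N=\lfloor T/(2\pi\kappa)\rfloor$. By convergence of Euler's method, $P_\kappa^N$ tends in $C^1$ to the time-$T$ map of $\bar Z$ near the torus. By (P1), it has a nearby normally attracting torus on which it is within $\rho$ of $\mathrm{id}\times g$.

Transversally to the image of $\iota_\kappa$, the map $G_\kappa$ contracts at an exponential rate independent of $\kappa$, whereas $DP_\kappa=I+O(\kappa)$. So the embedded torus is normally attracting for $G_\kappa^N$ in the whole space. Being an attractor of $G_\kappa^N$, it is invariant under the flow.
\end{proof}

\section{Normal form for GD}\label{app:nf}

\begin{proof}[Proof of Proposition \ref{prop:open}]
Write $M$ locally as a graph over $x$, and let $K(x)=Df\,Df^T$ along it. Let $O$ be the isometry $\lambda_*^{-1/2}Df(w_*)$ from the $y$-space to $\R^q$. Since
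\[
D^3\ell[x,y,y]=2\langle D^2f[x,y],Df\,y\rangle,
\]
we have $DK(0)x=OA(x)O^T$. As $I\notin\Sigma^\perp$, the map $(x,\lambda)\mapsto K(x)-\lambda I$ has invertible derivative at $(0,\lambda_*)$.

For nearby $\tilde f$, the implicit function theorem gives a graph $\tilde M$ and a matrix function $\tilde K$ that is $C^2$-close to $K$. It also gives a nearby solution of $\tilde K(x)=\lambda I$, which defines $\tilde w_*$ and $\tilde\lambda_*$. In nearby orthonormal coordinates, $\tilde A$ and $\tilde Q$ are close to $A$ and $Q$. Thus $\tilde A$ is a bijection onto a hyperplane whose normal is close to $\Sigma$, and both assumptions persist.

A nonzero symmetric matrix orthogonal to a positive definite matrix has a positive eigenvalue. By compactness, $\lambda_{\max}(\tilde A(x))\ge c'\|x\|$ uniformly in $\tilde f$, for some $c'>0$. Taylor's theorem for $\tilde K$ gives the growth bound on a small enough ball.
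\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nf}]
Let $J(x,y)=(x,-y)$, and let $\ell_k$ be the Taylor term of $\ell$ of degree $k$. Then
\[
\GD(w)=Jw-\eps(0,y)-\eta\nabla\ell_3(w)-\eta\nabla\ell_4(w)+O(r^4).
\]
At $\eps=0$, the quadratic term of $\GD^2$ is therefore $-\eta J\nabla(\ell_3+\ell_3\circ J)$. The polynomial $\ell_3=\frac12\langle Df\,w,D^2f[w,w]\rangle$ vanishes at $y=0$, so its even part in $y$ is $V$. Hence
\[
\GD^2(w)=w+2\eps(0,y)+\frac4{\lambda_*}Z_A(w)+C_3(w)+O(r^4+\eps r^2+\eps^2r)
\]
for a homogeneous cubic $C_3$. This Taylor expansion may be differentiated, which gives \eqref{eq:nf}. In the norm \eqref{eq:norm}, the cubic term of $\|\GD^2(w)\|^2$ at $\eps=0$ is a multiple of
\[
-2\langle x,\nabla_xV\rangle+\langle y,\nabla_yV\rangle=-2V+2V=0.
\]
Squaring the expansion thus gives \eqref{eq:radius}.
\end{proof}

For the model \eqref{eq:model}, one has $\ell_3=V$ and $\ell_4=\frac14y^TA(x)^2y-\gamma\|y\|^4$. The part of $C_3$ that depends on $\gamma$ is $(0,-16\gamma\|y\|^2y)$. Hence $Q=Q_0-32\gamma\|y\|^4$ with $Q_0$ independent of $\gamma$, and Assumption \ref{ass:damp} holds for large $\gamma$.

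\section{Universality of the limiting field}\label{app:univ}

This appendix proves Theorem \ref{thm:univ}. Fix $g$ and $\rho$, and write ``simulates'' for ``$\rho$-simulates $g$''. We pass this property through a sequence of systems, fixing the parameters of each before constructing the next.

\subsection{Phase networks}

Let $\omega_0,\dots,\omega_m$ be distinct integers. A \emph{quartet} is a tuple $(i,j,k,l)$ of distinct indices with $\omega_i+\omega_l=\omega_j+\omega_k$. Its phase is
\[
\Phi=\varphi_i+\varphi_l-\varphi_j-\varphi_k.
\]
A \emph{phase network} is a vector field on $\T^{m+1}$ that is a finite sum of terms $\re(ce^{\I\Phi})\,\partial_{\varphi_i}$, with $c\in\C$, over quartets with $l<i$.

\begin{lemma}\label{lem:network}
Some phase network simulates.
\end{lemma}

\begin{proof}
Choose a trigonometric polynomial field
\[
X(\theta)=\sum_{a,n}\re(c_{a,n}e^{\I n\cdot\theta})\,\partial_{\theta_a}
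\]
whose time-one map is within $\rho$ of $g$ in $C^1$. Begin with the \emph{base} indices $0,\dots,D$, where $D=d+2$. Put $\omega_j=j$ for $j\le d+1$, and let $\omega_D$ be large. Write $\psi_j=\varphi_j-\varphi_0$ and
\[
\theta_a=\psi_{a+1}-(a+1)\psi_1,\qquad a=1,\dots,d.
\]
Then $(\varphi_0,\psi_1,\psi_D;\theta)$ identifies the base torus with $\T^3\times\T^d$. Each $\theta_a$ has frequency zero.

Given distinct nonzero indices $j,k$, we may append an index $i$ with
\[
\omega_i=\omega_j\pm\omega_k,\qquad\dot\varphi_i=-\sin(\psi_i-\psi_j\mp\psi_k).
\]
This locks $\psi_i$ to $\psi_j\pm\psi_k$. It is a permitted term, with $l=0$ for the sum and $l=k$ for the difference. We append two chains of such indices.

The first chain starts from $\psi_D$. It alternately adds one of $\pm\psi_1,\dots,\pm\psi_{d+1}$ and adds $\psi_D$. We choose its steps so that, for each $(a,n)$ occurring in $X$, it passes through
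\[
L\psi_D+\psi_{a+1}-\psi_1-n\cdot\theta
\]
for some $L=L(a,n)\ge1$. The second chain consists of $\psi_1-L\psi_D$ for $1\le L\le\max L(a,n)$. Each positive coefficient of $\psi_D$ occurs for at most two indices, and their frequencies differ by some nonzero $\omega_j$. Each negative coefficient occurs once. So all frequencies are distinct when $\omega_D$ is large.

Let $Y_0$ be the sum of the locking terms. It is triangular and does not move the base phases. The locked torus $W\cong\T^3\times\T^d$ consists of equilibria, and all transverse eigenvalues equal $-1$.

For each $(a,n)$, let $j$ and $k$ be the indices just constructed in the two chains for $L(a,n)$. Then $(a+1,j,k,0)$ is a quartet whose phase equals $n\cdot\theta$ on $W$. Let $Y_1$ be the sum of the corresponding terms $\re(c_{a,n}e^{\I\Phi})\,\partial_{\varphi_{a+1}}$. The projection $\Pi$ preserves base components, so the averaged field of $Y_0+\kappa Y_1$ is $(0,X)$. Apply Lemma \ref{lem:avg}.
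\end{proof}

\subsection{An attracting oscillator}

An \emph{envelope system} is a system on $\C^n\times\Sym(n)$ of the form
\begin{equation}\label{eq:env}
\dot z=(\zeta+\I H)z,\qquad\dot\zeta=-\mathcal L(\re zz^*-\Sigma_1).
\end{equation}
Here $H\in\Sym(n)$, $\Sigma_1\succ0$, and $\mathcal L$ is a symmetric positive definite operator on $\Sym(n)$. For $n=2$, put
\[
H_*=\begin{pmatrix}0&2\\2&0\end{pmatrix},\quad
\zeta_*=\begin{pmatrix}1&0\\0&-4\end{pmatrix},\quad
\Sigma_*=\begin{pmatrix}4&0\\0&1\end{pmatrix},\quad
R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
v=\begin{pmatrix}2\\\I\end{pmatrix},
\]
and $K_*=\zeta_*+\I H_*$. Then
\[
K_*v=0,\qquad vv^*=\Sigma_*+2\I R,\qquad\|v\|^2=5.
\]
With $H=H_*$ and $\Sigma_1=\Sigma_*$, the points $(e^{\I\varphi}v,\zeta_*)$ are therefore equilibria. Let $\mathcal J$ be the real linearisation at $(v,\zeta_*)$.

\begin{lemma}\label{lem:block}
There is a choice $\mathcal L=\mathcal L_*$ for which the following hold.
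\begin{enumerate}
\item Zero is a simple eigenvalue of $\mathcal J$, with eigenvector $(\I v,0)$. All other eigenvalues have negative real part.
\item The spectral projection of $(F,0)$ onto this eigenvector is $\frac15\im(v^*F)\,(\I v,0)$.
\item For real $\nu\ne0$, the equation $\dot\chi=\mathcal J\chi+(e^{\I\nu t}F,0)$ has a solution containing only the frequencies $\pm\nu$. As $|\nu|\to\infty$, its $z$-component is
\[
\Big(\frac1{\I\nu}-\frac{K_*}{\nu^2}\Big)e^{\I\nu t}F+O(|\nu|^{-3}\|F\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operator $\mathcal B(\xi)=\xi\Sigma_*+\Sigma_*\xi$ on $\Sym(2)$ is positive definite. The derivative of $z\mapsto\re zz^*$ at $v$ sends $\xi v$ to $\mathcal B(\xi)$, so it identifies $\C^2/\R\I v$ with $\Sym(2)$. Modulo $(\I v,0)$, the linearised system is thus
\[
\dot S=\mathcal DS+\mathcal B\xi,\qquad\dot\xi=-\mathcal LS,
\]
where $\mathcal D$ is induced by $K_*$. Since $K_*(\I v)=0$, the trace of $\mathcal D$ is the real trace of $K_*$, namely $-6$. With $s=\mathcal B^{-1/2}S$ and $\mathcal D'=\mathcal B^{-1/2}\mathcal D\mathcal B^{1/2}$, the system becomes
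\[
\ddot s=\mathcal D'\dot s-\mathcal B^{1/2}\mathcal L\mathcal B^{1/2}s.
\]
There is an orthonormal basis in which all three diagonal entries of $\mathcal D'$ equal $-2$. To find it, choose a unit vector on which the quadratic form takes its mean value, and repeat in the orthogonal complement.

In this basis, choose $\mathcal B^{1/2}\mathcal L\mathcal B^{1/2}=k^2\diag(1,4,9)$. First-order perturbation of simple eigenvalues shows that the six eigenvalues are
\[
\pm\I jk-1+O(1/k),\qquad j=1,2,3.
\]
Fix a large $k$.

(2) The map $\xi\mapsto\xi v$ is injective on $\Sym(2)$, and its image lies in $\{F:\im v^*F=0\}$. Both spaces have dimension three, so it is onto. Since $\mathcal J(0,\xi)=(\xi v,0)$, the projection annihilates $(F,0)$ whenever $\im v^*F=0$. It fixes $(\I v,0)$, which gives the formula.

(3) By (1), $\pm\I\nu$ are not eigenvalues of $\mathcal J$. Let $\mathcal F$ be the forcing and $\partial^{-1}$ the primitive of mean zero. For large $|\nu|$ the solution is the series $\sum_{j\ge0}\mathcal J^j\partial^{-j-1}\mathcal F$. Its first two terms give the formula.
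\end{proof}

\subsection{Coupling the oscillators}

\begin{proposition}\label{prop:env}
Some envelope system simulates.
\end{proposition}

\begin{proof}
Take the network of Lemma \ref{lem:network}, and choose amplitudes $a_0>a_1>\dots>a_m>0$. In each term of the network, replace $\partial_{\varphi_i}$ by
\[
\partial_{\varphi_i}-(a_i/a_l)^2\partial_{\varphi_l},
\]
and call the resulting field $Y$. Since $l<i$, this is a small perturbation if the amplitudes decrease fast enough. By (P1), we may fix them so that $Y$ simulates. Next multiply all the $\omega_i$ by a large integer $\Omega$, which does not change the quartets.

Let $n=2(m+1)$, and divide vectors and matrices into blocks of size two. Let $\mathcal O\subset\Sym(n)$ consist of the matrices with zero diagonal blocks, and let $\Off$ be the orthogonal projection onto $\mathcal O$. For a positive definite operator $\mathcal C$ on $\mathcal O$ and real numbers $\mu_i$, consider
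\begin{equation}\label{eq:coupled}
\begin{aligned}
\dot z_i&=(\zeta_i+\I H_*+\I\omega_i)z_i+\kappa\Big(\sum_{j\ne i}b_{ij}z_j+\I\mu_iz_i\Big),\\
\dot\zeta_i&=-\mathcal L_*\big(a_i^{-2}\re z_iz_i^*-\Sigma_*\big),\\
\dot b&=-\mathcal C\Off(\re zz^*),
\end{aligned}
\end{equation}
where $b\in\mathcal O$. For $\kappa>0$ this is an envelope system, with
\[
\zeta=\bigoplus_i\zeta_i+\kappa b,\qquad
\Sigma_1=\bigoplus_ia_i^2\Sigma_*,\qquad
\mathcal L=\Big(\bigoplus_ia_i^{-2}\mathcal L_*\Big)\oplus\kappa\mathcal C.
\]

At $\kappa=0$, the manifold
\[
W=\{z_i=a_ie^{\I\varphi_i}v,\ \zeta_i=\zeta_*,\ b\in\mathcal O\}
\]
is invariant, and $\dot\varphi_i=\omega_i$ on it. For $i\ne j$, let $E_{ij}$ be the complex matrix whose $(i,j)$ block is $vv^*$, whose $(j,i)$ block is $(vv^*)^T$, and whose other blocks vanish. Then $E_{ji}=\overline{E_{ij}}$. These matrices are linearly independent, because $vv^*$ and its conjugate are. On $W$,
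\[
\Off(\re zz^*)=\frac12\sum_{k\ne l}a_ka_le^{\I(\varphi_k-\varphi_l)}E_{kl}.
\]
Integrating the last equation of \eqref{eq:coupled} gives
\begin{equation}\label{eq:b}
b=\beta+\frac{\I}2\sum_{k\ne l}\frac{a_ka_l}{\omega_k-\omega_l}\,e^{\I(\varphi_k-\varphi_l)}\,\mathcal CE_{kl},
\end{equation}
with $\beta\in\mathcal O$ constant in time. So the time-$2\pi$ map fixes $W$ pointwise. Its transverse eigenvalues lie in the open unit disc by Lemma \ref{lem:block}(1). We compute the averaged field in the coordinates $(\varphi,\beta)$.

\medskip\noindent\textbf{Claim 1:} \emph{The averaged equation for $\beta$ has the form}
\[
\dot\beta=-\mathcal C\,\Gamma(\varphi)\beta+e(\varphi),
\]
\emph{where $e$ is smooth in $(\varphi,\mathcal C,\mu)$, and $\Gamma$ is independent of $\mathcal C$ and $\mu$. For large $\Omega$, every eigenvalue of every $\Gamma(\varphi)$ has positive real part.}

The forcing in \eqref{eq:avg} is affine in $\beta$, while the linearisation and $\Pi$ do not depend on $\beta$. The linear part of the averaged field therefore comes from the forcing $\sum_j\beta_{ij}z_j$ of the $i$th block. In the frame rotating with $z_i$, its terms have the nonzero integer frequencies $\omega_j-\omega_i$. Lemma \ref{lem:block}(3) gives a $2\pi$-periodic response $(\delta z,\delta\zeta)$. Only the $b$-component of this solution changes over a period, so \eqref{eq:avg} gives the stated form with
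\[
\Gamma\beta=\text{time average of }\Off\re(\delta z\,z^*+z\,\delta z^*).
\]

Put $\nu=\omega_j-\omega_i$. In the average of $\re(\delta z_i\,z_j^*)$, the two leading terms of the response contribute only through $\beta_{ij}$, and give
\[
a_j^2\re\Big[\Big(\frac1{\I\nu}-\frac{K_*}{\nu^2}\Big)\beta_{ij}(\Sigma_*+2\I R)\Big].
\]
Add the transpose of the same expression with $i$ and $j$ exchanged. Writing $P=\beta_{ij}$, we obtain, uniformly in $\varphi$,
\begin{align*}
(\Gamma\beta)_{ij}={}&\frac2\nu\big(a_j^2PR+a_i^2RP\big)
-\frac1{\nu^2}\big(a_j^2\zeta_*P\Sigma_*+a_i^2\Sigma_*P\zeta_*\big)\\
&+\frac2{\nu^2}\big(a_j^2H_*PR-a_i^2RPH_*\big)+O(\Omega^{-3}\|\beta\|).
\end{align*}
The first and third terms are skew-symmetric operators on $P$. The first preserves the plane of matrices commuting with $R$ and the plane of matrices anticommuting with $R$. Its eigenvalues on these planes are $\pm2\I(a_j^2+a_i^2)/\nu$ and $\pm2\I(a_j^2-a_i^2)/\nu$. They are distinct because $a_i\ne a_j$.

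To first order, the real part of each perturbed eigenvalue is half the trace of the second term on the corresponding plane. The two planes have orthonormal bases
\[
\tfrac1{\sqrt2}\{I,\ R\}\qquad\text{and}\qquad\tfrac1{\sqrt2}\{\diag(1,-1),\ H_*/2\}.
\]
On each basis, both $\langle P,\zeta_*P\Sigma_*\rangle$ and $\langle P,\Sigma_*P\zeta_*\rangle$ take the values $0$ and $-15/2$. The real parts are therefore
\[
\frac{15(a_i^2+a_j^2)}{4\nu^2}+O(\Omega^{-3}).
\]
The explicit part of $\Gamma$ is block diagonal over the pairs $i<j$. It is diagonalisable with a condition number that stays bounded as $\Omega\to\infty$. By the Bauer--Fike theorem, the remainder moves its spectrum by $O(\Omega^{-3})$. This proves the claim, and we fix such an $\Omega$.

\medskip\noindent\textbf{Claim 2:} \emph{There are $\mu$ and a symmetric operator $\mathcal C_1$ such that, for $\mathcal C=I+\sigma\mathcal C_1$, the averaged phase equation is $\dot\varphi=\sigma Y(\varphi)$.}

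At $\kappa=0$ the blocks do not depend on $b$. Lemma \ref{lem:block}(2) thus shows that the averaged value of $\dot\varphi_i$ is $\mu_i$ plus the time average of
\[
\frac1{5a_i^2}\sum_{j\ne i}\im(z_i^*b_{ij}z_j)
=\frac1{10a_i^2}\sum_{j\ne i}a_ia_j\im\big(e^{-\I(\varphi_i-\varphi_j)}\langle E_{ji},b\rangle\big).
\]
Insert \eqref{eq:b}. The term containing $\beta$ averages to zero. With $\gamma_{ij,kl}=\langle E_{ji},\mathcal CE_{kl}\rangle$, we find
\begin{equation}\label{eq:phase}
\dot\varphi_i=\mu_i+\frac1{20a_i^2}\sum_{j\ne i}\ \sum_{\omega_k-\omega_l=\omega_i-\omega_j}
\frac{a_ia_ja_ka_l}{\omega_i-\omega_j}\,\re\big(\gamma_{ij,kl}\,e^{-\I(\varphi_i+\varphi_l-\varphi_j-\varphi_k)}\big).
\end{equation}
The sum is linear in $\mathcal C$. For $\mathcal C=I$, only $(k,l)=(i,j)$ contributes. This gives a constant, which we cancel by the choice of $\mu_i$.

Since the $E_{ij}$ are independent, a real symmetric operator can have any prescribed coefficients $\gamma$ subject to
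\[
\gamma_{ij,kl}=\gamma_{lk,ji}=\overline{\gamma_{ji,lk}}=\overline{\gamma_{kl,ij}}.
\]
Fix a quartet, and let only these four coefficients be nonzero. By \eqref{eq:phase}, we obtain the field
\[
\re(ce^{\I\Phi})\big(a_i^{-2}\partial_{\varphi_i}-a_j^{-2}\partial_{\varphi_j}+a_k^{-2}\partial_{\varphi_k}-a_l^{-2}\partial_{\varphi_l}\big)
\]
for any prescribed $c\in\C$. Exchanging $j$ and $k$ gives another quartet with the same $\Phi$. The sum of the two fields is
\[
2\re(ce^{\I\Phi})\big(a_i^{-2}\partial_{\varphi_i}-a_l^{-2}\partial_{\varphi_l}\big).
\]
The field $Y$ is a sum of such terms, which proves the claim.

\medskip\noindent\textbf{Conclusion:} For small $\sigma>0$ the operator $\mathcal C$ is positive definite, and the averaged system is
\[
\dot\varphi=\sigma Y(\varphi),\qquad\dot\beta=-(I+\sigma\mathcal C_1)\Gamma(\varphi)\beta+e_\sigma(\varphi).
\]
At $\sigma=0$, the graph $\beta=\Gamma^{-1}e_0$ consists of equilibria, and its transverse eigenvalues have negative real part. The averaged field on this graph, with respect to $\sigma$, is $Y$. By Lemma \ref{lem:avg}, the displayed system simulates for small $\sigma>0$. Fix such a $\sigma$. By the same lemma, \eqref{eq:coupled} simulates for small $\kappa>0$.
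\end{proof}

\subsection{Return to the sphere}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Fix an envelope system \eqref{eq:env} that simulates. On $\R^n\times\R^n\times\Sym(n)$, consider the thermostat
\begin{equation}\label{eq:thermo}
\dot s=-Pu,\qquad\dot u=s+\xi u,\qquad\dot\xi=-\mathcal M(uu^T-\Sigma_0),
\end{equation}
with $P=I+2\kappa H$, $\mathcal M=4\kappa^2\mathcal L$ and $\Sigma_0=\Sigma_1/2$. In the variables $z=u-\I s$ and $\zeta=\xi/(2\kappa)$, it reads
\[
\dot z=\I z+2\kappa(\zeta+\I H)\re z,\qquad
\dot\zeta=-\kappa\mathcal L\big(2(\re z)(\re z)^T-\Sigma_1\big).
\]
At $\kappa=0$ the time-$2\pi$ map is the identity, and the averaged field is \eqref{eq:env}. By Lemma \ref{lem:avg}, we may fix $\kappa>0$ so that $P\succ0$ and \eqref{eq:thermo} simulates.

Put $q=n+1$. For $\delta>0$, define
\[
x=\delta\big(P^{-1/2}s,\ (2\mathcal M)^{-1/2}\xi\big),\qquad y=(y_0,\delta u),\qquad
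A(x)=\begin{pmatrix}-\delta^2\langle\xi,\Sigma_0\rangle&\delta s^T\\\delta s&\xi\end{pmatrix}.
\]
Then $A$ is a linear bijection onto $\Sigma^\perp$, where $\Sigma=\diag(1,\delta^2\Sigma_0)\succ0$. Moreover,
\[
V=\delta^2\Big(y_0\,s^Tu+\tfrac12\langle\xi,uu^T-y_0^2\Sigma_0\rangle\Big).
\]
The flow of $Z_A$ therefore satisfies
\[
\dot s=-y_0Pu,\qquad\dot u=y_0s+\xi u,\qquad\dot\xi=-\mathcal M(uu^T-y_0^2\Sigma_0).
\]
On the hemisphere $\mathbb S\cap\{y_0>0\}$, the variables $(s,u,\xi)$ are coordinates. In them, $y_0=1+O(\delta^2)$ in $C^1$ on compact sets. So $Z_A|_{\mathbb S}$ converges to \eqref{eq:thermo} as $\delta\to0$. By (P1), it simulates for small $\delta$, on a torus where $y_0>1/2$.
\end{proof}

\section{Attractor theorems}

\subsection{Existence of trapping cones}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
By (P4), choose $\overline{\mathcal N}\subset\{\|y\|>1/2\}$ with $Z_A$ pointing strictly inwards on its boundary. Write $w=rn$ and $\GD^2(w)=r_+n_+$, with $n,n_+\in\mathbb S$. By Assumption \ref{ass:damp}, there is $C_0$, independent of $\mathcal N$, such that $-C_0\le Q\le-1/C_0$ on $\overline{\mathcal N}$. Equation \eqref{eq:radius} gives
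\[
r_+^2-r^2=r^2\big(4\eps\|n_y\|^2+r^2Q(n)+O(r^3+\eps r+\eps^2)\big),
\]
where $n_y$ is the $y$-component of $n$.

Choose $c_1$ small and $c_2$ large in terms of $C_0$. For small $r_0$ and $\eps$, we then have
\[
r_+>r\quad\text{if }r\le2c_1\sqrt\eps,\qquad
r_+^2-r^2\le-\frac{r^4}{2C_0}\quad\text{if }\tfrac12c_2\sqrt\eps\le r\le r_0.
\]
When $r\ge c_1\sqrt\eps$, Theorem \ref{thm:nf} also gives
\[
r_+=r\big(1+O(r^2)\big),\qquad n_+=n+\frac{4r}{\lambda_*}Z_A(n)+O(r^2).
\]
Thus $n_+\in\mathcal N$ for small $r_0$, and $U_\eps$ is invariant under $\GD^2$. For $\eps>0$, the compact set
\[
K_\eps=\{rn:\ n\in\overline{\mathcal N},\ c_1\sqrt\eps\le r\le c_2\sqrt\eps\}
\]
is mapped into its interior by $\GD^2$, and every orbit from $U_\eps$ enters it. For $\eps=0$, the increment of $r^{-2}$ lies between two positive constants, which gives the rate at even times. Odd times follow from $\|\GD(w)\|=r(1+O(r+\eps))$.
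\end{proof}

We shall use the following consequence of \eqref{eq:nf}. Let $h\to0$ with $\eps=O(h^2)$. Then
\[
h^{-1}\GD^2(h\,\cdot)=\mathrm{id}+\frac{4h}{\lambda_*}Z_A+O(h^2)
\]
in $C^1$ on bounded sets. Let $\phi^s$ be the flow of $Z_A$. Euler's method gives, for fixed $s>0$,
\begin{equation}\label{eq:euler}
h^{-1}\GD^{2N}(h\,\cdot)\longrightarrow\phi^s\quad\text{in $C^1$ on bounded sets},\qquad
N=\Big\lfloor\frac{\lambda_*s}{4h}\Big\rfloor.
\end{equation}

\subsection{Supercritical regime}

\begin{proof}[Proof of Theorem \ref{thm:univGD}]
Take $A$ from Theorem \ref{thm:univ}, and choose $\gamma$ so that $f_{A,\gamma}$ satisfies Assumption \ref{ass:damp}. By Proposition \ref{prop:open} and (P1), there is an open set of models about $f_{A,\gamma}$ that satisfy both assumptions and whose limiting fields $\rho$-simulate $g$ in $\{\|y\|>1/2\}$.

Fix one of these models, with torus $\mathcal T$ and simulation time $s$. Extend the projection $\theta:\mathcal T\to\T^d$ continuously to a neighbourhood in $\mathbb S$, and then constantly along rays. Apply Proposition \ref{prop:trap} to $\mathcal T$. Take $\mathcal N$ so small that
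\[
\operatorname{dist}\big(\theta(\phi^sn),g(\theta(n))\big)<\rho\qquad\text{for }n\in\overline{\mathcal N}.
\]
For small $r_0$, the conclusion follows from \eqref{eq:euler} with $h=\|w\|$ and $T=\lambda_*s/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Embed in $\T^7$ the mapping torus of the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\T^2$. Extend its suspension field to $\T^7$, with strong contraction along the fibres of a tubular neighbourhood. The time-one map $g$ has an attractor with a dominant expanding line, and so does $\mathrm{id}\times g$. By (P3), there is $\rho>0$ such that the same holds for every diffeomorphism within $\rho$ of $\mathrm{id}\times g$ in $C^1$.

Take any model in the open set constructed in the preceding proof for this $g$ and $\rho$. Its limiting field has an attractor $\Lambda$ inside the torus, with a dominant expanding line. The torus is normally attracting, so $\Lambda$ is also an attractor in $\mathbb S$. We include the contracting normal bundle in $E^{cs}$. The resulting splitting $E^u\oplus E^{cs}$ of $T\mathbb S|_\Lambda$ is invariant under the flow, by uniqueness of dominated splittings. The vector $Z_A$ lies in $E^{cs}$, because its images under the flow are bounded.

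Next we include the radial direction. Homogeneity gives $\phi^s(rn)=r\phi^{rs}(n)$. The derivative of $\phi^s$ thus sends the unit radial vector to the unit radial vector plus a multiple of $Z_A$ of size $O(s)$. Hence $E^{cs}$ and the radial direction span an invariant bundle, which is still dominated by $E^u$. So the compact set
\[
\{rn:\ n\in\Lambda,\ c_1\le r\le c_2\}
\]
has a dominant expanding line in $\R^p$. By (P3), for some large $s$ there is a narrow cone field near this set that $\phi^s$ strictly preserves and expands by a factor greater than $3$.

Apply Proposition \ref{prop:trap}, with $\mathcal N$ so small that $K=\eps^{-1/2}K_\eps$ lies in the domain of the cone field. The set $K$ does not depend on $\eps$. By \eqref{eq:euler}, for small $\eps$ the map
\[
G_\eps=\eps^{-1/2}\GD^{2N}(\sqrt\eps\,\cdot):K\to K,\qquad N=\Big\lfloor\frac{\lambda_*s}{4\sqrt\eps}\Big\rfloor,
\]
preserves the cone field and expands it by a factor between $2$ and a fixed constant $C_2$. Thus $\|DG_\eps^k\|\ge2^k$ throughout $K$. Every orbit from $U_\eps$ enters $K_\eps$, and $D\GD$ is invertible near $w_*$. The lower Lyapunov exponent of the orbit is therefore at least $(\log2)/(2N)\ge c\sqrt\eps$.

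Near $w_*$, the map $\GD$ is a diffeomorphism onto its image. Put $\Lambda_\eps=\bigcap_t\GD^{2t}(K_\eps)$. Then $\Lambda_\eps\cup\GD(\Lambda_\eps)$ is an attractor of $\GD$, and all orbits from $U_\eps$ converge to it.

For the entropy, take a curve in $K$ of small length $l_0$ that is tangent to the cone field. Its $k$th image has length at least $2^kl_0$. Choose $2^k$ points on the curve whose $k$th images are at least $l_0$ apart in arc length. For any two of them, consider the first iterate at which the arc between them has length at least $l_0$. That length is at most $C_2l_0$. For $l_0$ small, an arc this short and tangent to a narrow cone field has endpoints at least half its length apart. The $2^k$ orbits are therefore $l_0/2$-separated by time $k$. Hence $G_\eps$ has entropy at least $\log2$ on $K$.

Entropy is carried by the nonwandering set, which is contained in $\eps^{-1/2}\Lambda_\eps$. So $\GD$ has entropy at least $(\log2)/(2N)$ on its attractor. Both upper bounds follow from \eqref{eq:upper}.
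\end{proof}

\subsection{Small spectral gap}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Let $f_{A,\gamma}$ be a model to which Theorem \ref{thm:chaos} applies. Choose a smooth function $\hat A:\R^{p-q}\to\Sym(q)$ such that:
\begin{itemize}
\item $\hat A=A$ outside a compact set;
\item $\hat A(x)=\diag(\|x\|^2,-1,\dots,-1)$ near zero;
\item $\lambda_{\max}(\hat A(x))>0$ for $x\ne0$.
\end{itemize}
To obtain it, interpolate between the first two formulas with a cutoff. Then add a large multiple of $I$ over the transition region, using a nonnegative bump function supported away from zero.

Let $\chi(y)$ be a compactly supported cutoff equal to one near zero. Set
\[
A_\Delta(x,y)=A(x)+\Delta\,\chi(y/\Delta)\,(\hat A-A)(x/\Delta),\qquad
f_\Delta=e^{-\gamma\|y\|^2}e^{A_\Delta/2}y.
\]
Zero is a regular value, $M=\{y=0\}$, and the origin is the unique flattest minimiser. Near the origin,
\[
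\ell=\tfrac12e^{-2\gamma\|y\|^2}\big(e^{\|x\|^2/\Delta}y_1^2+e^{-\Delta}\|y_{2:q}\|^2\big).
\]
The top eigenvalue $e^{\|x\|^2/\Delta}$ is simple and has a nondegenerate minimum. The $y_1$-axis is locally invariant under GD.

Since $\ell$ is even in $y$ near the origin, the third-derivative term in the coefficient $\alpha_\eta$ of \cite{MV} vanishes there. Thus, along $M$,
\[
\alpha_\eta=-\tfrac13\partial_{y_1}^4\ell=8\gamma e^{\|x\|^2/\Delta}.
\]
This is positive and has zero derivative at the origin, which proves (1).

The modification is supported in $\|w\|=O(\Delta)$. There, $D^kA_\Delta=O(\Delta^{1-k})$ and $\ell$ contains two explicit factors of $y$. This proves (2).

Finally, all orbits of $f_{A,\gamma}$ from $U_\eps$ remain at distance at least $c_1\sqrt\eps/2$ from the origin. For $\eps\ge C_1\Delta^2$ with $C_1$ large, they never meet the support of the modification. This proves (3).
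\end{proof}

\end{document}
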